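\documentclass[letterpaper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\act}[1]{\mathtt{#1}}
\newcommand{\hid}[1]{\mathit{#1}}

\begin{document}

\title{Smoothed Analysis of the Classical Algorithm for\\ Bounded-Degree POMDPs with B\"uchi Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Almost-sure winning in partially observable Markov decision processes (POMDPs) with B\"uchi objectives is EXPTIME-complete, and the classical algorithm can build exponentially many beliefs. We analyze the problem for an \emph{arbitrary} transition graph with $n$ vertices and out-degree bounded by a constant, and a known initial vertex. Only the observation function is random: the observations of the vertices are drawn once and independently, and no value has probability above $1/q$. We show that there is a threshold at $q=\Theta(\sqrt{\log n/\log\log n})$. First, if $q\ge C\sqrt{\log n/\log\log n}$, where $C$ depends only on the out-degree, then for every graph the expected number of beliefs is $n+o(n)$, and for a fixed number of actions the classical algorithm takes expected time $O(n^2)$. Second, if the observations are uniform over $q$ values and $2\le q\le\frac17\sqrt{\log n/\log\log n}$, then some graphs of out-degree six have $2^{n^{\Omega(1)}}$ beliefs with high probability, and (for efficiently computable $q$) the problem remains EXPTIME-hard under randomized reductions.
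\end{abstract}

\section{Introduction}

This work determines, up to a constant factor in the number of observation values, how much randomness in the observations makes the qualitative analysis of bounded-degree POMDPs tractable. We first recall the model and the question, and then turn to earlier work and to our results.

\smallskip\noindent{\bf Partially observable MDPs.}
In a Markov decision process (MDP) a controller chooses actions and the system responds at random. In a \emph{partially observable} MDP (POMDP) the controller does not see the current vertex, but only an observation attached to it. This is the situation of a process that cannot read the private variables of its peers, or of a robot with a coarse sensor.

\smallskip\noindent{\bf Qualitative analysis.}
A B\"uchi objective asks that a given set of vertices be visited again and again. Qualitative analysis asks from which vertices this can be achieved with probability~1. For POMDPs the classical algorithm first computes the \emph{beliefs}, that is, the sets of vertices consistent with some history of actions and observations. It then removes losing beliefs by repeated reachability computations, much as the classical algorithm for MDPs removes losing vertices.

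\smallskip\noindent{\bf Importance of going beyond the worst case.}
Chatterjee, Joglekar and Shah~\cite{CJS} asked whether the worst case of qualitative analysis is typical. For MDPs with perfect observation they proved that the classical algorithm, which is quadratic in the worst case, takes linear expected time on two families of random graphs. The question is more pressing under partial observation, where the worst case is exponential and yet sizable instances are solved in practice~\cite{CCD,JJS}. Moreover, the graphs met in verification are grids, queues and products of components, which do not resemble random graphs. One would therefore like a bound for \emph{every} graph, with randomness confined to a small part of the input, as in smoothed analysis~\cite{ST}.

\smallskip\noindent{\bf Previous results.}
The belief construction for games goes back to Reif~\cite{Reif}. Almost-sure winning for POMDPs with B\"uchi objectives is in EXPTIME~\cite{BBG,BGG,CDHR}. It is also EXPTIME-hard, and winning strategies can require exponential memory~\cite{CDH}.

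The closest probabilistic results concern the subset construction for random automata. It has been studied experimentally~\cite{TV}. It has polynomial size with high probability for dense random automata~\cite{BC}, and superpolynomial expected size for a random deterministic automaton with one added transition~\cite{CDKN}. In these works, as in~\cite{CJS}, the graph itself is random. Smoothed polynomial bounds on arbitrary graphs are known for deterministic discounted and mean-payoff games of perfect information with perturbed rewards~\cite{ACL,LS}.

Another approach is to assume that observations are informative. Revealing POMDPs~\cite{BFG} make parity objectives decidable, but the algorithms still use exponentially many beliefs. Observable POMDPs~\cite{GMR} admit quasipolynomial finite-horizon planning, under an assumption that needs at least as many observations as vertices. We know of no earlier smoothed bound for the qualitative analysis of POMDPs.

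\smallskip\noindent{\bf Our contribution.}
An adversary chooses a graph with $n$ vertices and out-degree at most a constant $\Delta$, and the objective. For each vertex it also chooses a distribution over observations in which no value has probability above $1/q$. The observation function is drawn from these distributions, independently for the vertices, and becomes part of the input. The initial vertex of a play is known to the controller. We prove the following.
\begin{enumerate}
\item \emph{Large $q$.} There is $C=C(\Delta)$ such that for $q\ge C\sqrt{\log n/\log\log n}$ the expected total size of all beliefs is $n+o(n)$. The expected running time of the classical algorithm is $O(|A|\,n^2)$, where $A$ is the set of actions (Theorem~\ref{thm:upper}). This equals its worst case bound under perfect observation.

\item \emph{Small $q$.} Let the observations be uniform over $q$ values, where $2\le q\le\frac17\sqrt{\log n/\log\log n}$. Then some graphs with $\Delta=6$ have $2^{\Omega(n^{1/7})}$ beliefs with high probability. If $q(n)$ is computable in time polynomial in $n$, then no algorithm has polynomial expected running time on all graphs with $\Delta=6$, unless $\mathrm{EXPTIME}=\mathrm{BPP}$ (Theorem~\ref{thm:lower}).
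\end{enumerate}

\smallskip\noindent{\em Implications of our results.}
For fixed $\Delta\ge6$, a constant factor in $q$ separates EXPTIME-hardness from quadratic expected time. So the threshold belongs to the problem, and the classical algorithm attains it up to that factor.

The randomness needed is small. Take any large POMDP of bounded out-degree and append $\lceil\frac12\log\log n\rceil$ random bits to the observation of each vertex. An observation may still be shared by about $n/\sqrt{\log n}$ vertices. Nevertheless the new POMDP has $n+o(n)$ beliefs in expectation, and that many memory states suffice for almost-sure winning. The constant $\frac12$ cannot be lowered. All these statements are asymptotic, and our constant $C(\Delta)$ grows quickly with $\Delta$.

\smallskip\noindent{\em Technical contributions.}
It is tempting to argue that two different walks produce the same $t$ observations with probability $q^{-t}$, so that a constant $q>\Delta^2$ should be enough. This fails because walks revisit vertices. In fact $O(q^2)$ vertices with suitable observations can imitate every walk that moves slowly enough. Such a structure has probability $q^{-O(q^2)}$, and our lower bound stores a computation in many of them.

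For the upper bound we show that no structure is substantially cheaper. A small set of mutually confusable vertices is exponentially unlikely in its size, unless it contains $\Omega(q^2)$ edges between distinct vertices with equal observations. Menger's theorem then places every belief inside such a set. To bound the expectation, we also show that each exceptional structure multiplies the number of beliefs by much less than the inverse of its probability.

The plan of excluding sets of intermediate size also appears in the analysis of reverse reachable sets in~\cite{CJS}. Extracting a witness of prescribed size from a large one is an idea of Aizenman and Lebowitz for bootstrap percolation~\cite{AL}.

\section{Definitions}

\noindent{\bf POMDPs.}
An \emph{MDP} $G=(V,A,\delta)$ has a set $V$ of $n$ vertices, a finite set $A$ of actions, and a distribution $\delta(v,a)$ on $V$ for each $v\in V$ and $a\in A$. Let $E(v,a)$ be the support of $\delta(v,a)$, and let $E(v)=\bigcup_a E(v,a)$. The \emph{out-degree} of $G$ is $\max_v|E(v)|$. A \emph{walk} is a sequence $v_0,v_1,\ldots$ with $v_{i+1}\in E(v_i)$. A \emph{POMDP} is an MDP together with an observation function $\chi\colon V\to O$, where $O$ is finite. Logarithms are to base~2.

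\smallskip\noindent{\bf Strategies and objectives.}
The controller is called player~1. A \emph{history} is a finite alternating sequence of observations and actions, and a \emph{strategy} maps histories to distributions on $A$. A strategy and an initial vertex determine a random infinite walk, the \emph{play}. For $B\subseteq V$, a vertex $v$ is \emph{almost-sure winning} for the B\"uchi objective $B$ if under some strategy the play from $v$ visits $B$ infinitely often with probability~1. The strategy may depend on $v$.

\smallskip\noindent{\bf Beliefs.}
For $S\subseteq V$, $a\in A$ and $z\in O$ let
\[
\Post(S,a,z)=\chi^{-1}(z)\cap\bigcup_{v\in S}E(v,a).
\]
A \emph{belief} is a nonempty set obtained from some singleton by zero or more such operations. The \emph{size} of the belief construction is $m=\sum_S|S|$, where the sum ranges over all beliefs. The number of beliefs lies between $n$ and $m$.

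\smallskip\noindent{\bf Classical algorithm.}
The algorithm maintains a set $\mathcal Y$ of beliefs, initially all of them. An action $a$ is \emph{allowed} at $S\in\mathcal Y$ if every nonempty set $\Post(S,a,z)$ lies in $\mathcal Y$. An iteration considers the graph on the pairs $(v,S)$ with $v\in S\in\mathcal Y$. This graph has an edge from $(v,S)$ to $(v',\Post(S,a,\chi(v')))$ for every allowed $a$ and every $v'\in E(v,a)$. The iteration removes $S$ if no action is allowed at $S$, or if some pair $(v,S)$ cannot reach a pair whose vertex is in $B$. When nothing is removed, the algorithm returns the vertices $v$ with $\{v\}\in\mathcal Y$.

Correctness is standard~\cite{BBG,BGG,CDHR}. Playing the finally allowed actions uniformly at random is almost-sure winning, and a belief that occurs under an almost-sure winning strategy is never removed. For bounded out-degree there are at most $m+1$ iterations of cost $O(|A|\,m)$ each. The total time, including the construction of the beliefs, is $O(|A|\,m^2)$.

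\smallskip\noindent{\bf Smoothed model.}
A random observation function $\chi$ is \emph{$q$-smooth} if the values $\chi(v)$ are independent and
\[
\Prb(\chi(v)=z)\le 1/q\qquad\text{for all $v\in V$ and $z\in O$}.
\]
This is a discrete form of the bounded-density model of Beier and V\"ocking~\cite{BV}. Examples are the uniform distribution on $[q]=\{1,\ldots,q\}$, an arbitrary observation extended by a uniform tag in $[q]$, and an integer reading shifted by a uniform offset in $[q]$. The function $\chi$ is drawn once, so repeated visits to a vertex give the same observation.

\section{Smoothed Analysis for Large $q$}

In this section we bound the moments of $m$, and with them the expected running time.

\smallskip\noindent{\em Family of instances.}
We fix a constant $\Delta$, an MDP of out-degree at most $\Delta$, and a $q$-smooth observation function $\chi$. All constants may depend on $\Delta$, but not on the MDP or on the distribution of $\chi$.

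\smallskip\noindent{\em Notation.}
For $X\subseteq V$ let $E(X)=\bigcup_{x\in X}E(x)$ and $X^+=X\cup E(X)$, so that $|X^+|\le(\Delta+1)|X|$. A set $I\supseteq Z$ is \emph{spanned} by $Z$ if each of its vertices is reachable from $Z$ by a walk inside $I$.

An \emph{arc} of $I$ is a pair $(x',x)$ of \emph{distinct} vertices of $I$ with $x\in E(x')$. Its \emph{head} is $x$ and its \emph{type} is $(\chi(x'),\chi(x))$. A type of the form $(z,z)$ is \emph{diagonal}. A \emph{branching} is a set of arcs with distinct heads and no directed cycle. Let $M(J)$ be the set of heads of those arcs of $J$ that have diagonal type. The set $J$ is \emph{$\gamma$-tame} if $|M(J)|\le\gamma q^2$.

\smallskip\noindent{\em The event that a frame is covered.}
A \emph{frame} is a triple $(I,J,Z)$ of vertex sets with $I\neq\emptyset$ and $J,Z\subseteq I$, such that $J=I$ or $J\subseteq Z$. A \emph{twin} of the frame is an ordered pair $(x,y)$ of distinct vertices of $I$ such that $\chi(x)=\chi(y)$ and at least one of $x,y$ lies in $J$. A twin is \emph{linked} if it ends a sequence of twins $(x_0,y_0),\ldots,(x_r,y_r)$, $r\ge0$, with
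\[
x_0,y_0\in Z^+,\qquad x_i\in E(x_{i-1}),\quad y_i\in E(y_{i-1})\quad(1\le i\le r).
\]
Note that $(x,y)$ is linked if and only if $(y,x)$ is. The frame is \emph{covered} if every vertex of $I\setminus Z$ occurs in a linked twin. This event depends only on the observations in $I$.

The case $J=I$ describes two walks that imitate each other. The case $J\subseteq Z$ describes walks that imitate some walk inside $J$.

\subsection{The probability that a frame is covered}

We begin with tameness. The next bound is the source of the quantity $q^2\log q$.

\begin{lemma}\label{lem:tame}
A fixed set $J$ fails to be $\gamma$-tame with probability at most $2^{\Delta|J|}\,q^{-\gamma q^2/2}$.
\end{lemma}
\begin{proof}
If $J$ is not $\gamma$-tame, then by Proposition~\ref{prop:count} (in the technical appendix) it has a branching of more than $\gamma q^2/2$ arcs, all of diagonal type. There are at most $2^{\Delta|J|}$ sets of arcs. For a fixed branching, first reveal the observations of the vertices that are not heads, and then those of the heads in topological order. Each head receives the observation of the tail of its arc with conditional probability at most $1/q$.
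\end{proof}

Given a frame and $\eta>0$, call $x\in I$ \emph{$\eta$-heavy} if $x\in Z^+$, or if there are more than $\eta q$ vertices $y\in J$ for which $(x,y)$ is a linked twin. The successors of a heavy vertex may be easy to confuse with other vertices. We show that heavy vertices are rare when $J$ is small and tame.

\begin{lemma}[Few heavy vertices]\label{lem:heavy}
For all $\eta\in(0,1)$ and $\beta\ge1$ there are $\varepsilon,\gamma,q_0>0$ with the following property. Let $q\ge q_0$, and let $(I,J,Z)$ be a fixed frame with $|I|=K$, $|Z|\le\varepsilon K$ and $|J|\le q^{2.1}$. Then
\[
\Prb(\text{$J$ is $\gamma$-tame and more than $\eta K$ vertices are $\eta$-heavy})\le2\beta^{-K}.
\]
\end{lemma}
\begin{proof}
Let $\varepsilon=\eta/(4(\Delta+1))$, and choose $\gamma$ so that $4(3\gamma/\eta)^{\varepsilon/2}\le1/\beta$. The constant $q_0$ is chosen last, large enough for the inequalities below.

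Call a type \emph{popular} if at least $\sqrt q$ arcs of $J$ have it. There are at most $\Delta|J|/\sqrt q$ popular types. Call an observation $z$ \emph{rich} if more than $\eta q/2$ vertices of $M(J)$ have observation $z$, or if more than $q^{0.8}$ popular types begin with $z$. Define three subsets of $I$:
\begin{itemize}
\item $X_1$ consists of the vertices with a rich observation.
\item $X_2$ consists of the heads of those arcs of $I$ whose type is diagonal, or is popular and begins with an observation that is not rich.
\item $X_3$ consists of the vertices that are heads of more than $q^{1/4}$ arcs of $I$.
\end{itemize}

\emph{Step 1: every heavy vertex lies in $Z^+\cup X_1^+\cup X_2\cup X_3$.}
Let $x\in I$ lie outside this union, and let $(x,y)$ be a linked twin with $y\in J$. Take a shortest sequence of twins that links it. Since $x\notin Z^+$, the sequence has a previous twin $(x',y')\ne(x,y)$. We have $y'\in J$. This is clear if $J=I$. If $J\subseteq Z$, then $x\notin Z^+$ gives $x'\notin J$, and so $y'\in J$ by the definition of a twin.

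Suppose $x'=x$. Then $y'\ne y$ and $\chi(y')=\chi(x)=\chi(y)$, so $y$ is a vertex of $M(J)$ with observation $\chi(x)$. Since $x\notin X_1$, there are at most $\eta q/2$ such vertices.

Suppose $x'\ne x$. Since $x\notin X_2$, the type of the arc $(x',x)$ is not diagonal. Hence $y'\neq y$, and $(y',y)$ is an arc of $J$ of the same type. Since $x\notin X_1^+$, the observation $\chi(x')$ is not rich, and so $x\notin X_2$ implies that this type is not popular. Since $x\notin X_3$, at most $q^{1/4}\sqrt q$ vertices $y$ arise in this way.

In total there are at most $\eta q/2+q^{3/4}\le\eta q$ choices of $y$, so $x$ is not heavy.

\emph{Step 2: the size of $X_1$.}
Suppose that $J$ is $\gamma$-tame and $|X_1|>\varepsilon K$. Choose one vertex of $J$ for each rich observation, and let $R$ be the set of chosen vertices. Then
\[
|R|\le\frac{2|M(J)|}{\eta q}+\frac{\Delta|J|}{q^{1.3}}\le\min\Big\{\frac{3\gamma q}{\eta},\ \frac{\varepsilon K}{2}\Big\}.
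\]
The first bound uses tameness and $|J|\le q^{2.1}$, and the second uses $|M(J)|\le|J|\le K$. So there is a set $X\subseteq I\setminus R$ of more than $\varepsilon K/2$ vertices with $\chi(X)\subseteq\chi(R)$. Fix $R$ and $X$ of these sizes and reveal the observations in $R$. Each vertex of $X$ then has its observation in $\chi(R)$ independently, with probability at most $3\gamma/\eta$. Hence the event of this step has probability at most
\[
4^K(3\gamma/\eta)^{\varepsilon K/2}\le\beta^{-K}.
\]

\emph{Step 3: the size of $X_2$.}
Suppose that $|X_2|>\varepsilon K$. Choose one arc of $J$ for each popular type that begins with an observation that is not rich, and let $R'$ be the set of chosen arcs. They have at most $2\Delta K/\sqrt q\le\varepsilon K/2$ endpoints. Let $\Pi$ consist of the types of the arcs in $R'$ and all diagonal types. Then
\begin{equation}\label{eq:sparse}
\text{for each $z$, at most $q^{0.8}+1$ types of $\Pi$ begin with $z$.}
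\end{equation}
More than $\varepsilon K/2$ vertices of $X_2$ are not endpoints of $R'$. By Proposition~\ref{prop:count} there is a branching $T$ of more than $\varepsilon K/4$ arcs of $I$, all with types in $\Pi$, whose heads are not endpoints of $R'$.

Now fix arc sets $R'$ and $T$, where $T$ is a branching of this size whose heads avoid the endpoints of $R'$. Reveal all observations except those of the heads of $T$. This determines $\Pi$, and we may assume that~\eqref{eq:sparse} holds. Reveal the heads in topological order. Each arc of $T$ receives a type in $\Pi$ with conditional probability at most $2q^{-0.2}$. Therefore
\[
\Prb(|X_2|>\varepsilon K)\le4^{\Delta K}(2q^{-0.2})^{\varepsilon K/4}\le\beta^{-K}.
\]

Finally, $|X_3|\le\Delta K/q^{1/4}\le\varepsilon K$. If also $|X_1|,|X_2|\le\varepsilon K$, then by Step~1 at most $4(\Delta+1)\varepsilon K=\eta K$ vertices are heavy.
\end{proof}

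Next we show that a frame with few heavy vertices is rarely covered. A failed comparison of two observations can make later comparisons more likely to succeed. The proof avoids this difficulty by guessing which comparisons succeed and never performing the others.

\begin{lemma}\label{lem:cover}
Let $8e\Delta^2\eta\le1/2$, and let $(I,J,Z)$ be a fixed frame with $|I|=K$. The probability that the frame is covered and has at most $\eta K$ vertices that are $\eta$-heavy is at most $2^{K+1}(8e\Delta^2\eta)^{K/4}$.
\end{lemma}
\begin{proof}
Suppose that the event holds. Let $H$ be the set of heavy vertices and let $F=I\cap H^+$. Then $F\supseteq I\cap Z^+$ and $|F|\le(\Delta+1)\eta K\le K/2$.

Enumerate the linked twins by breadth-first search, with a fixed order for breaking ties. The search starts from the twins inside $Z^+$. For each twin $(x',y')$ found, it goes through the pairs $(x,y)\in E(x')\times E(y')$ of distinct vertices of $I$ with $x\in J$ or $y\in J$, and \emph{tests} whether $\chi(x)=\chi(y)$. A vertex is \emph{known} if it lies in $F$ or occurs in a twin found so far. A test is \emph{open} if $x$ or $y$ is not known when the test is made.

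Consider an open test in which $x$ is not known. Then $x\notin F$, so $x'\notin H$. Also $y'\in J$, because either $J=I$, or $J\subseteq Z\subseteq H$ and so $x'\notin J$. There are at most $\eta qK$ linked twins $(x',y')$ with $x'\notin H$ and $y'\in J$. The case in which $y$ is not known is symmetric. Hence there are at most $Q=\lfloor2\Delta^2\eta qK\rfloor$ open tests.

Number the open tests in order, and let $\Sigma\subseteq[Q]$ be the set of indices of the successful ones. Since the frame is covered, every vertex becomes known. Only successful open tests make vertices known, at most two at a time. So $|\Sigma|\ge(K-|F|)/2\ge K/4$.

We claim that a given pair $(H,\Sigma)$ arises with probability at most $q^{-|\Sigma|}$. Given the pair, simulate the search as follows. First reveal the observations in $F$. Answer the tests that are not open from the revealed observations. At an open test whose index is not in $\Sigma$, declare failure and reveal nothing. At an open test whose index is in $\Sigma$, reveal the observations of its unknown vertices one at a time, and abort unless the test succeeds.

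In the simulation the revealed vertices are exactly the known ones. At a test with index in $\Sigma$, the last observation revealed is independent of everything revealed before. So the test succeeds with conditional probability at most $1/q$. If $(H,\Sigma)$ is the true pair, then the simulation agrees with the search and all $|\Sigma|$ tests succeed. This proves the claim.

Summing over $H$ and $\Sigma$, and using $\binom Qj\le(eQ/j)^j$, we bound the probability by
\[
2^K\sum_{j\ge K/4}\binom Qj q^{-j}\le2^K\sum_{j\ge K/4}(8e\Delta^2\eta)^j\le2^{K+1}(8e\Delta^2\eta)^{K/4}.\qedhere
\]
\end{proof}

\begin{lemma}[Main lemma for frames]\label{lem:frame}
For every $\beta\ge1$ there are $\varepsilon,\gamma,q_0>0$ with the following property. If $q\ge q_0$, and $(I,J,Z)$ is a fixed frame with $|Z|\le\varepsilon|I|$ and $|J|\le q^{2.1}$, then
\[
\Prb(\text{$J$ is $\gamma$-tame and the frame is covered})\le\beta^{-|I|}.
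\]
\end{lemma}
\begin{proof}
Choose $\eta$ with $2(8e\Delta^2\eta)^{1/4}\le1/(4\beta)$, and take $\varepsilon,\gamma,q_0$ from Lemma~\ref{lem:heavy} for $\eta$ and $4\beta$. Lemmas~\ref{lem:heavy} and~\ref{lem:cover} bound the probability by $4(4\beta)^{-|I|}\le\beta^{-|I|}$.
\end{proof}

\subsection{From beliefs to frames}

The lemmas of this subsection hold for every observation function. Fix $\gamma>0$ and write \emph{tame} for $\gamma$-tame. Let $L=\lceil\log n\rceil\ge2$ and $\Lambda=4^{\Delta+1}$.

A \emph{patch} is a set $J$ of at most $L+1$ vertices, together with a set $Z$ of one or two \emph{roots} that spans it. By Proposition~\ref{prop:count} there are at most $n^22^{\Delta(L+1)}\le\Lambda^L$ patches. A patch is \emph{bad} if $J$ is not tame, or if $|J|\ge L$ and the frame $(J,J,Z)$ is covered. A single vertex is a tame patch.

For each belief $S$ fix a sequence $S_0=\{v_0\},S_1,\ldots,S_t=S$ with $S_i=\Post(S_{i-1},a_i,z_i)$. Its \emph{run graph} has the \emph{nodes} $(x,i)$ with $x\in S_i$, which form \emph{layer} $i$. It has an edge from $(x',i-1)$ to $(x,i)$ whenever $x\in E(x',a_i)$. Every node is reachable from $(v_0,0)$, and all nodes of a layer have the same observation.

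We first treat the typical case, in which no patch is bad. Let $U(v)$ consist of $v$ and all vertices that occur in linked twins of the frame $(V,V,\{v\})$.

\begin{lemma}[No bad patches]\label{lem:typical}
Every belief with at least two vertices is contained in some $U(v)$. The frame $(U(v),U(v),\{v\})$ is covered, and $U(v)$ is spanned by $\{v\}$. If no patch is bad, then $|U(v)|<L$ and $U(v)$ is tame.
\end{lemma}
\begin{proof}
Let $|S|\ge2$. In the run graph of $S$, let $(v,\tau)$ be the latest node that lies on all paths from $(v_0,0)$ to layer $t$. Then $\tau<t$, and no later node lies on all paths from $(v,\tau)$ to layer $t$. By Menger's theorem there are two paths $\pi_1,\pi_2$ from $(v,\tau)$ to layer $t$ that share only their first node.

Let $x\in S$ and take a path $\pi$ from $(v,\tau)$ to $(x,t)$. We may assume that its last node on $\pi_1\cup\pi_2$ lies on $\pi_1$. Follow $\pi_1$ up to this node and then follow $\pi$. The resulting path ends in $(x,t)$ and shares only its first node with $\pi_2$. From layer $\tau+1$ on, these two paths give a sequence of twins that starts in $E(v)$. Hence $x\in U(v)$.

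Now start with $I=\{v\}$ and add the vertices of the linked twins of $(V,V,\{v\})$, one twin at a time, in breadth-first order. At each stage $I$ is spanned by $\{v\}$ and $(I,I,\{v\})$ is covered. The final set is $U(v)$, and each stage adds at most two vertices. If $|U(v)|\ge L$, then some stage has $L$ or $L+1$ vertices and is a bad patch. Otherwise $U(v)$ is itself a patch, and it is tame unless it is bad.
\end{proof}

When there are bad patches, $U(v)$ can be very large, and we need another description of the beliefs. A \emph{$j$-configuration} is a sequence of $j$ patches, with repetitions allowed. We write $J$ for its first patch and $Z$ for the union of all its patches, and we call the configuration \emph{tame} if $J$ is tame. An \emph{imitation} is a finite walk that starts in $E(Z)$, avoids $Z$, and has the same sequence of observations as some walk inside $J$. The \emph{shadow} of the configuration consists of $Z$ and all vertices on imitations.

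\begin{lemma}[Few bad patches]\label{lem:shadow}
Let $j\ge2$.
\begin{enumerate}
\item If there are no $j-1$ pairwise disjoint bad patches, then every belief is contained in the shadow of a tame $j$-configuration.
\item If the shadow of a configuration has at least $K\ge|Z|$ vertices, then there is a set $I$ of exactly $K$ vertices, spanned by $Z$, such that the frame $(I,J,Z)$ is covered.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $Z_0$ be the union of a maximal family of pairwise disjoint bad patches. The family has at most $j-2$ members, and no patch disjoint from $Z_0$ is bad. Let $S$ be a belief. If $S\subseteq Z_0\cup\{u\}$ for some vertex $u$, take $\{u\}$ followed by the family, and repeat a patch to reach length $j$. So assume that $|S\setminus Z_0|\ge2$.

Call a path of the run graph \emph{clean} if none of its vertices is in $Z_0$. Let $\tau$ be the least index for which there are two node-disjoint clean paths from layer $\tau$ to layer $t$. The index $t$ qualifies, and $\tau\ge1$ because layer $0$ has only one node. Let $J$ be the set of vertices on two such paths.

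For $\tau\le i\le t$, let $J_i$ be the set of vertices on these two paths up to layer $i$. Then $|J_\tau|=2$, the set $J_i$ is spanned by $J_\tau$, and the frame $(J_i,J_i,J_\tau)$ is covered. Each layer adds at most two vertices. If $|J|\ge L$, then some $J_i$ would be a bad patch disjoint from $Z_0$. Hence $|J|<L$. So $J$ is a patch disjoint from $Z_0$, and it is therefore tame.

By the minimality of $\tau$ and Menger's theorem, there is a vertex $u$ that occurs on every clean path from layer $\tau-1$ to layer $t$. (If there is no such path, $u$ is arbitrary.) Take the configuration that consists of $J$, $\{u\}$ and the family, padded to length $j$. Then $Z=J\cup\{u\}\cup Z_0$.

Let $x\in S\setminus Z$, and take any path from layer $\tau-1$ to $(x,t)$. It visits $Z_0\cup\{u\}$. Its part after the last visit to $Z$ starts in $E(Z)$, avoids $Z$, and lies in layers $\tau,\ldots,t$. This part has the same observations as the corresponding part of either of the two paths in $J$. So it is an imitation, and $x$ is in the shadow.

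(2) Start with $I=Z$. While $|I|<K$, take an imitation that is not contained in $I$ and add its first vertex outside $I$. Each added vertex ends an imitation that lies inside $I$, so $I$ is spanned by $Z$. This imitation avoids $Z\supseteq J$. Together with the matching walk in $J$ it therefore forms a sequence of twins that starts in $Z^+$. Hence the frame is covered.
\end{proof}

\subsection{Expected number of beliefs and running time}

Fix $p\ge1$. We choose the constants in the following order.
\begin{enumerate}
\item Apply Lemma~\ref{lem:frame} with $\beta_1=2^\Delta\Lambda(4\Lambda)^{2p}$ to obtain $\varepsilon_1$ and $\gamma_1$. Let $\kappa=\lceil2/\varepsilon_1\rceil$.
\item Apply Lemma~\ref{lem:frame} with $\beta_2=2\Lambda(4\Lambda)^{4p\kappa}$ to obtain $\varepsilon_2$ and $\gamma_2$. Let $\gamma=\min\{\gamma_1,\gamma_2\}$.
\item Choose $C\ge1$ such that, for all large $n$ and all $q\ge C\sqrt{\log n/\log\log n}$,
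\begin{equation}\label{eq:C}
2^{\Delta(L+1)}q^{-\gamma q^2/2}\le\beta_2^{-L}.
\end{equation}
This is possible because such $q$ satisfy $q^2\log q\ge\frac13C^2\log n$.
\end{enumerate}
From now on $q$ is in this range and $n$ is large. In particular $q$ exceeds both values of $q_0$, and we have $L+1\le q^{2.1}$ and $2\le\varepsilon_2L$. Let $W=(4\Lambda)^{\kappa L}$, and note that $W\ge n$.

\begin{lemma}[Tail of the size]\label{lem:tail}
The probability that some patch is bad is at most $W^{-4p}$. For every integer $j\ge2$ we have $\Prb(m>W^j)\le2W^{-2pj}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:tame}, inequality~\eqref{eq:C} and Lemma~\ref{lem:frame}, a fixed patch is bad with probability at most $2\beta_2^{-L}$. The sum of these probabilities over all patches is at most $2\Lambda^L\beta_2^{-L}\le W^{-4p}$. Disjoint patches are bad independently. So the probability that there are $j-1$ pairwise disjoint bad patches is at most $W^{-4p(j-1)}\le W^{-2pj}$.

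Let $K=j\kappa L$. There are at most $\Lambda^{jL}\le\Lambda^K$ configurations of length $j$, and each has $|Z|\le2jL\le\varepsilon_1K$. By Lemma~\ref{lem:shadow}(2), Proposition~\ref{prop:count} and Lemma~\ref{lem:frame}, the probability that some tame $j$-configuration has a shadow with at least $K$ vertices is at most
\[
\Lambda^K\,2^{\Delta K}\,\beta_1^{-K}=(4\Lambda)^{-2pK}=W^{-2pj}.
\]
If neither event occurs, then by Lemma~\ref{lem:shadow}(1) every belief is a subset of one of at most $\Lambda^K$ sets with fewer than $K$ vertices. In that case $m\le\Lambda^KK2^K\le W^j$.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $\Delta$ and $p\ge1$ there is a constant $C$ with the following property. For every MDP with $n$ vertices and out-degree at most $\Delta$, and every $q$-smooth observation function with $q\ge C\sqrt{\log n/\log\log n}$, the total size $m$ of the beliefs reachable from singletons satisfies
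\[
\Exp[m^p]\le(1+o(1))\,n^p,
\]
where the $o(1)$ term depends only on $n$, $\Delta$ and $p$. In particular, with the constant for $p=2$, the expected number of beliefs is $n+o(n)$, and the classical algorithm solves every B\"uchi objective in expected time $O(|A|\,n^2)$.
\end{theorem}
\begin{proof}
Let $\mathcal B$ be the event that some patch is bad. We distinguish $m\le W^2$ from the cases $W^j<m\le W^{j+1}$ with $j\geq 2$. Lemma~\ref{lem:tail} gives
\[
\Exp[m^p\mathbf 1_{\mathcal B}]\le W^{2p}\,W^{-4p}+\sum_{j\ge2}W^{p(j+1)}\cdot2W^{-2pj}=o(1).
\]

Let $Y_v=4^{|U(v)|}$ if $\mathcal B$ fails and $|U(v)|\ge2$, and let $Y_v=0$ otherwise. When $\mathcal B$ fails, Lemma~\ref{lem:typical} gives $m\le n+\sum_vY_v$.

If $|U(v)|\ge2$, then two vertices of $\{v\}^+$ have the same observation. This has probability at most $(\Delta+1)^2/q$. For $K\ge1/\varepsilon_1$, Lemma~\ref{lem:typical}, Proposition~\ref{prop:count} and Lemma~\ref{lem:frame} give
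\[
\Prb(\text{$\mathcal B$ fails and }|U(v)|=K)\le2^{\Delta K}\beta_1^{-K}\le(2\cdot4^p)^{-K}.
\]
(For $K\ge L$ the event is empty.) Hence, for every integer $K^*\ge1/\varepsilon_1$,
\[
\Exp[Y_v^p]\le4^{pK^*}(\Delta+1)^2/q+2^{-K^*}.
\]
Since $q\to\infty$ with $n$ and $K^*$ is arbitrary, $\Exp[Y_v^p]=o(1)$ uniformly in $v$. By Minkowski's inequality, $\Exp[(n+\sum_vY_v)^p]\le(1+o(1))n^p$. This proves the moment bound. The remaining claims follow because the number of beliefs lies between $n$ and $m$, and the running time is $O(|A|\,m^2)$.
\end{proof}

\begin{remark}
The size $m$ does not depend on the objective or on the values of the positive transition probabilities. These may therefore be chosen after the observations are drawn. Since $p$ is arbitrary, every algorithm whose running time is polynomial in $m$ and $|A|$ takes expected polynomial time under the hypotheses of Theorem~\ref{thm:upper}, with $C$ depending on the degree of the polynomial.
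\end{remark}

\section{Smoothed Analysis for Small $q$}

In this section $q\ge2$ is an integer, and the observations are independent and uniform on $[q]$. We construct an MDP that simulates a hard game for almost all observation functions.

\smallskip\noindent{\em The automaton game.}
Consider a nondeterministic automaton with states $[N]$, $N\geq 2$, and alphabet $\Gamma=\{0,1\}^2$, with nonempty successor sets $\rho(s,\sigma)$. In turn $t$ the opponent announces a bit $y$, and player~1 answers with a bit $x$. This gives the letter $\sigma_t=(y,x)$. Let
\[
P_0=\{1\},\qquad P_t=\bigcup_{s\in P_{t-1}}\rho(s,\sigma_t).
\]
Player~1 wins if $N\notin P_t$ for all $t$. This is a finite safety game on subsets, so one of the two players has a winning strategy. Deciding which one is EXPTIME-hard (Proposition~\ref{prop:game} in the technical appendix).

\subsection{The construction}

The belief will contain one vertex for each state of $P_t$, and one more vertex that acts as a clock. These vertices wait in \emph{sites}, which can produce any observation on demand. They travel between sites along \emph{roads}, one at a time. We first describe a skeleton and then expand it.

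\smallskip\noindent{\em The skeleton.}
There are two absorbing vertices $\top$ and $\bot$. The \emph{skeleton actions} are $\act{go}$, $\act{data}$, $\act{clock}$, and $\act{commit}_\sigma$ for $\sigma\in\Gamma$. Let $R=Nq^{40q^2}$. For each $s\in[N]$ and $i\in[R]$ there is a \emph{site} $(s,i)$ with ten \emph{hidden} vertices:
\[
\hid{in},\quad\hid{idle},\quad\hid{out}_\sigma\ (\sigma\in\Gamma),\quad\hid{ask}_0,\quad\hid{ask}_1,\quad\hid{tick},\quad\hid{tock}.
\]
Their transitions are listed below. Hidden successors belong to the same site, and every skeleton action that is not listed leads to $\bot$.
\begin{center}
\begin{tabular}{lll}
\hline
vertex & action & successors\\
\hline
$\hid{in}$ & $\act{clock}$ & $\hid{idle}$\\
$\hid{idle}$ & $\act{go},\act{data},\act{clock}$ & $\hid{idle}$\\
 & $\act{commit}_\sigma$ & $\hid{out}_\sigma$\\
$\hid{out}_\sigma$ & $\act{go},\act{clock}$ & $\hid{out}_\sigma$\\
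 & $\act{data}$ & $\hid{out}_\sigma$ and the start of road $\mathsf D(s,\sigma)$\\
 & any $\act{commit}$ & $\top$\\
$\hid{ask}_y$ & $\act{commit}_{(y,0)},\act{commit}_{(y,1)}$ & $\hid{tick}$\\
$\hid{tick}$ & $\act{data}$ & $\hid{tock}$\\
$\hid{tock}$ & $\act{go}$ & $\hid{tock}$\\
 & $\act{clock}$, if $s<N$ & the start of road $\mathsf C(s)$\\
 & $\act{clock}$, if $s=N$ & the starts of roads $\mathsf Q(0)$ and $\mathsf Q(1)$\\
\hline
\end{tabular}
\end{center}

A \emph{road} consists of a path of $N$ vertices, its \emph{stem}, followed by a complete binary tree of depth $\lceil\log(NR)\rceil$. Let $T$ be its number of levels. The action $\act{go}$ leads from a road vertex to its children on the next level, and from a leaf to one \emph{destination}. Every destination is assigned to at least one leaf. The other skeleton actions lead from a road vertex to $\bot$. Roads are pairwise disjoint, and their destinations are as follows:
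\begin{itemize}
\item for $\mathsf D(s,\sigma)$, the vertex $\hid{in}$ of every site $(s',i)$ with $s'\in\rho(s,\sigma)\setminus\{N\}$, and also $\bot$ if $N\in\rho(s,\sigma)$;
\item for $\mathsf C(s)$, the vertex $\hid{tick}$ of every site $(s+1,i)$;
\item for $\mathsf Q(y)$, the vertex $\hid{ask}_y$ of every site $(1,i)$.
\end{itemize}

\smallskip\noindent{\em The expansion.}
Add an eighth action $\act{wait}$. Let $h=\lceil\log q\rceil$, fix a surjection $f\colon\{0,1\}^h\to[q]$, and write $\lambda$ for the empty word. Replace each hidden vertex $u$ by the vertices $(u,z,w)$, where $z\in[q]$ and $w$ is a binary word of length at most $h$.
\begin{itemize}
\item If $|w|<h$, then $\act{wait}$ leads from $(u,z,w)$ to $(u,z,w0)$ and $(u,z,w1)$. All other actions lead to $\bot$.
\item If $|w|=h$, then $\act{wait}$ leads to $\bot$. The other actions follow the skeleton, and a hidden successor $u'$ is entered at $(u',f(w),\lambda)$.
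\item A road vertex has a self-loop under $\act{wait}$. A hidden destination $u'$ of a road is entered at $(u',1,\lambda)$.
\end{itemize}
The initial vertex $v_0$ is the root of a complete binary \emph{start tree} of depth $\lceil\log R\rceil$, in which every action leads to both children. The leaves are mapped onto the sites $(1,i)$. From a leaf, every action leads to $(\hid{idle},1,\lambda)$ and $(\hid{ask}_0,1,\lambda)$ in its site.

All transition distributions are uniform on their supports, and $B=V\setminus\{\bot\}$. So $v_0$ is almost-sure winning exactly when some strategy reaches $\bot$ with probability $0$.

The out-degree is at most six. A site has at most $10q\cdot2^{h+1}\le40q^2$ vertices, and there are $5N+1$ roads with $O(NR)$ vertices each. The MDP therefore has $O(N^3q^{41q^2})$ vertices. It does not depend on $\chi$.

\smallskip\noindent{\em Regular observation functions.}
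A site is \emph{good} if $\chi(u,z,w)=z$ for all its vertices. Call $\chi$ \emph{regular} if for every $s$ some site $(s,i)$ is good, and the stems of $\mathsf Q(0)$ and $\mathsf Q(1)$ have different sequences of observations.

\begin{lemma}\label{lem:regular}
The function $\chi$ is regular with probability at least $1-Ne^{-N}-2^{-N}$.
\end{lemma}
\begin{proof}
Sites are good independently, each with probability at least $q^{-40q^2}=N/R$. So a given $s$ has no good site with probability at most $e^{-N}$. The two stems agree with probability $q^{-N}\le2^{-N}$.
\end{proof}

\subsection{Correctness and hardness}

A \emph{move} is a sequence $\act{wait}^h\,a$, where $a$ is a skeleton action. We denote the move by $a$. A \emph{phase} with letter $\sigma$ is the sequence of moves
\[
\act{commit}_\sigma\ \big(\act{data}\ \act{go}^T\ \act{clock}\ \act{go}^T\big)^N.
\]
The play leaves the start tree after a fixed number of steps. Player~1 \emph{follows the script} if from then on the actions form a sequence of phases. The letters of these phases define sets $P_t$ as in the automaton game. Under the script, each move performs one transition of the skeleton.

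\begin{lemma}\label{lem:script}
Suppose that player~1 follows the script. A play that is at an $\hid{idle}$ vertex of a site $(s,i)$ at the end of phase $t$ has $s\in P_t$. If $\chi$ is regular and player~1 wins the automaton game, then $v_0$ is almost-sure winning.
\end{lemma}
\begin{proof}
Consider first a play that leaves the start tree through $\hid{idle}$. Suppose that it begins phase $t$ at $\hid{idle}$ in a site $(s,i)$ with $s\in P_{t-1}$. It moves to $\hid{out}_{\sigma_t}$. If it stays there for the whole phase, the next phase takes it to $\top$. Otherwise some move $\act{data}$ takes it into $\mathsf D(s,\sigma_t)$. The following $T$ moves take it to $\bot$, which is possible only if $N\in P_t$, or to $\hid{in}$ in a site $(s',i')$ with $s'\in P_t$. In the second case the next move is $\act{clock}$, and the play then stays at $\hid{idle}$ until the phase ends.

Consider now a play that leaves the start tree through $\hid{ask}_0$. It never visits an $\hid{idle}$ vertex, so the first claim follows by induction on $t$. Suppose that it begins a phase at $\hid{ask}_y$ in a site $(1,i)$, and that the letter of the phase has first bit $y$. The play then passes through $\hid{tick}$ and $\hid{tock}$ in sites with $s=1,\ldots,N$, one for each of the $N$ blocks of the phase. In the last block it takes a road $\mathsf Q(y')$, and it ends the phase at $\hid{ask}_{y'}$ in a site $(1,i')$.

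Player~1 follows the script and chooses the letters $(y,x)$ as follows. In the first phase $y=0$. In a later phase, consider the observations that followed the last move $\act{clock}$ and the next $N-1$ moves. Let $y=1$ if they are the observations of the stem of $\mathsf Q(1)$, and let $y=0$ otherwise. The bit $x$ is given by a winning strategy of the automaton game against the bits $y$.

Then $N\notin P_t$ for all $t$, whatever the bits $y$ are. So plays of the first kind avoid $\bot$. By regularity, in plays of the second kind the bit $y$ always matches the current vertex $\hid{ask}_y$. So they avoid $\bot$ too.
\end{proof}

For the converse we let the opponent choose the observations. Assume that $\chi$ is regular, and select one good site for each $s$. Write $u[s]$ for the hidden vertex $u$ of this site. Consider the belief determined by $\{v_0\}$ and the current history. We say that it \emph{holds} $u[s]$ if it contains $(u[s],z,\lambda)$, where $z$ is the current observation. An action is \emph{fatal} if it can lead from a vertex of the belief to $\bot$.

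\begin{lemma}\label{lem:hide}
Let $\chi$ be regular. Suppose that the belief holds $\hid{ask}_y[1]$, and holds $\hid{idle}[s]$ for all $s$ in a nonempty set $P$. Then the opponent can choose the observations so that player~1 either plays a fatal action or completes a phase with a letter $\sigma=(y,x)$. In the second case the set $P'=\bigcup_{s\in P}\rho(s,\sigma)$ does not contain $N$, and the final belief holds $\hid{ask}_{y'}[1]$ and $\hid{idle}[s']$ for all $s'\in P'$. The opponent may choose the bit $y'$ after seeing $\sigma$.
\end{lemma}
\begin{proof}
We first consider one move from a belief that holds at least one hidden vertex. Let $z$ be the current observation. The opponent answers each $\act{wait}$ with $z$. Since the selected sites are good, after $j\le h$ such steps the belief contains $(u,z,w)$ for every held $u$ and every $w$ of length $j$. So player~1 must play exactly $h$ actions $\act{wait}$ and then a skeleton action $a$, or else play a fatal action. Every road vertex of the belief has observation $z$, and so it remains in the belief during the waiting.

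Let the opponent answer $a$ with any $z'\in[q]$. Since $f$ is onto, the new belief holds every hidden $a$-successor of every held vertex. It also contains every road vertex with observation $z'$ that is an $a$-successor of a held vertex or of a road vertex in the belief. If $z'=1$, it holds every hidden vertex of a selected site that is an $a$-successor of a road vertex in the belief.

The opponent can therefore \emph{escort} one vertex along a road. It announces the observations of a chosen path through the road, and then the observation $1$ on arrival in a selected site. Meanwhile all held vertices follow their hidden transitions. While the escorted vertex is on the road, every skeleton action other than $\act{go}$ is fatal.

Now assume that player~1 plays no fatal action. The vertex $\hid{ask}_y[1]$ forces a move $\act{commit}_\sigma$ with $\sigma=(y,x)$. The belief then holds $\hid{tick}[1]$, and it holds $\hid{out}_\sigma[s]$ for all $s\in P$. The latter vertices stay held for the rest of the phase. List the elements of $P'$ as $s'_1,\ldots,s'_N$, with repetitions if necessary.

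For $k=1,\ldots,N$, the $k$-th block starts with $\hid{tick}[k]$ held. This forces the move $\act{data}$, after which $\hid{tock}[k]$ is held. The opponent picks $s\in P$ with $s'_k\in\rho(s,\sigma)$ and escorts a vertex from $\hid{out}_\sigma[s]$ along $\mathsf D(s,\sigma)$, which forces $\act{go}^T$. If $s'_k=N$, it chooses the destination $\bot$, and the last of these actions is fatal. So $s'_k\ne N$, and it chooses the destination $\hid{in}[s'_k]$.

This vertex forces the move $\act{clock}$, after which $\hid{idle}[s'_k]$ is held for the rest of the phase. With the same move the opponent starts to escort a vertex from $\hid{tock}[k]$. If $k<N$, it goes along $\mathsf C(k)$ to $\hid{tick}[k+1]$. If $k=N$, it goes along $\mathsf Q(y')$ to $\hid{ask}_{y'}[1]$. This forces $\act{go}^T$ and completes the block.
\end{proof}

\begin{lemma}[Main lemma for small $q$]\label{lem:reduction}
Let $\chi$ be regular. Then $v_0$ is almost-sure winning if and only if player~1 wins the automaton game. Moreover, if the state $N$ is unreachable in the automaton, then there are at least as many beliefs as there are sets $P_t$ reachable by some word.
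\end{lemma}
\begin{proof}
One direction is Lemma~\ref{lem:script}. For the other, suppose that the opponent wins the automaton game, and fix any strategy of player~1 in the POMDP. We build a history in which every action has positive probability under this strategy. Every vertex of the corresponding belief is then reached with positive probability along this history.

The opponent first announces the observations of a path through the start tree to a leaf of the selected site for $s=1$, and then the observation $1$. The belief now holds $\hid{idle}[1]$ and $\hid{ask}_0[1]$. By the normalization in Proposition~\ref{prop:game}, which we impose on every automaton in this section, the opponent may take its first bit to be $0$. It applies Lemma~\ref{lem:hide} repeatedly and chooses the later bits by its winning strategy. That strategy reaches a set containing $N$ after finitely many turns. So a fatal action occurs after finitely many steps, and $\bot$ is reached with positive probability.

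For the last claim, let player~1 follow the script along any word whose first bit is $0$. By the normalization, these words produce all reachable sets. Let the opponent choose the observations as in the proof of Lemma~\ref{lem:hide}. The vertices held in that proof are held here as well, since player~1 makes exactly the forced moves. Together with Lemma~\ref{lem:script} this shows that, after phase $t$, the set of those $s$ for which the belief contains an $\hid{idle}$ vertex of some site $(s,i)$ is exactly $P_t$. So different sets $P_t$ give different beliefs.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $q=q(n)$ be an integer with $2\le q\le\frac17\sqrt{\log n/\log\log n}$ for all large $n$, and let the observations be independent and uniform on $[q]$. Consider MDPs with $n$ vertices, eight actions and out-degree at most six.
\begin{enumerate}
\item For every large $n$ there is such an MDP that has at least $2^{\lfloor n^{1/7}\rfloor-4}$ beliefs with probability $1-o(1)$.
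\item Let $q(n)$ be computable in time polynomial in $n$. Suppose that a polynomial-time algorithm decides almost-sure winning correctly with probability at least $3/4$ over the observations and its own coins, for every such MDP, B\"uchi set and initial vertex. Then $\mathrm{EXPTIME}=\mathrm{BPP}$. The same conclusion holds if there is an algorithm that is always correct and has polynomial expected running time.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $N=\lfloor n^{1/7}\rfloor$. Since $\log q\le\frac12\log\log n$, we have $q^2\log q\le\frac1{98}\log n$, and so $q^{41q^2}\le n^{1/2}$. The construction thus has $O(n^{13/14})$ vertices. We add absorbing vertices to obtain exactly $n$.

For (1), use the following automaton. State $1$ moves to $2$ on every letter. State $2$ has a self-loop on every letter, and also moves to $3$ when $x=1$. Each state $s$ with $3\le s\le N-2$ moves to $s+1$ on every letter, and the states $N-1$ and $N$ are absorbing. The automaton is normalized and $N$ is unreachable. For large $t$, the set $P_t\cap\{3,\ldots,N-2\}$ records the last $N-4$ bits $x$. Lemmas~\ref{lem:regular} and~\ref{lem:reduction} give the claim.

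For (2), take a normalized automaton game, add unreachable states so that $N$ is large, and let $n=N^7$. Build the MDP, sample $\chi$, and run the algorithm on $v_0$. This takes polynomial time, and the sampling can be done with fair coins up to a negligible error. By Lemmas~\ref{lem:regular} and~\ref{lem:reduction}, the answer gives the winner of the game with probability at least $3/4-o(1)$. Proposition~\ref{prop:game} now gives $\mathrm{EXPTIME}\subseteq\mathrm{BPP}$, and the reverse inclusion always holds. An algorithm with polynomial expected running time can be stopped after four times its time bound. By Markov's inequality it is then correct with probability at least $3/4$.
\end{proof}

\appendix
\section{Technical Appendix}

\begin{proposition}[Two facts about graphs]\label{prop:count}
Let the out-degree be at most $\Delta$.
\begin{enumerate}
\item A given set $Z$ spans at most $2^{\Delta K}$ sets with at most $K$ vertices.
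\item A set of arcs with $r$ distinct heads contains a branching with at least $r/2$ arcs.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Explore a spanned set from $Z$ by breadth-first search in a fixed order. For each vertex, record with $\Delta$ bits which of its successors belong to the set. Pad the record to $\Delta K$ bits. The record determines the set.

(2) Keep one arc for each head. The directed cycles among these $r$ arcs are pairwise disjoint, and each has at least two arcs, because arcs are not loops. Delete one arc from each cycle.
\end{proof}

Call an automaton \emph{normalized} if no transition enters state $1$ and $\rho(1,\sigma)$ does not depend on $\sigma$. The first turn of its game is then irrelevant. The automata of Section~4 are taken to be normalized.

\begin{proposition}[Hardness of the automaton game]\label{prop:game}
Deciding the winner of the automaton game is EXPTIME-hard, even for normalized automata.
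\end{proposition}
\begin{proof}
The following problem is EXPTIME-complete~\cite{BD,CDH}: given a POMDP, an initial vertex and a set of safe vertices, decide whether some strategy stays in the safe set with probability~1. The answer is positive exactly when player~1 can choose actions so that the belief stays inside the safe set for all sequences of observations~\cite[Lemma~2]{CDH}. We may assume that the initial vertex is safe.

Encode actions and observations by binary words of a common logarithmic length $\ell$, in such a way that every word names an action. One step of the POMDP takes $2\ell$ turns. In the first $\ell$ turns the bits $x$ spell an action $a$, and in the next $\ell$ turns the bits $y$ spell an observation $z$. The other bits are ignored.

The automaton stores a vertex $v$ and the relevant bits of the current step, which takes polynomially many states. At the end of the step it chooses $v'\in E(v,a)$. If $v'$ is unsafe, it enters the absorbing state $N$. If $v'$ is safe and has observation $z$, it continues from $v'$. Otherwise it enters a harmless absorbing state. Between steps, and as long as $N$ has not been reached, the stored vertices form the belief. So player~1 wins the automaton game exactly when the safety problem has a positive answer.

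To normalize the automaton, add a new initial state that moves to the old one on every letter, and renumber the states. This does not change the winner.
\end{proof}

\end{document}
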